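# Quantum algorithms for k-means clustering in time sublinear in k

Claude

*Autonomous unpublished manuscript*

*Abstract:* A division of $M$ vectors in $N$ dimensions into $k$ clusters can be presented as a quantum state that pairs each vector with its cluster label. Lloyd, Mohseni and Rebentrost proposed a heuristic for preparing this state in time $O(k\log kMN)$. This paper prepares it in time $\sqrt k\,\epsilon^{-1}$, up to polylogarithmic factors, for every data set in the unit ball. The clustering has at most $k$ clusters, and its $k$-means cost is provably within a constant factor of the optimum, plus $\epsilon$. Lower bounds show that the dependence on $k$ is optimal and that classical algorithms need time linear in $k$.

In unsupervised learning, the $k$-means problem asks for labels $c_1,\ldots,c_M$, taking at most $k$ values, for vectors $v_1,\ldots,v_M\in\mathbb R^N$. The aim is to minimize
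$$\mathrm{cost}(c)=\frac1M\sum_j|v_j-\bar v_{c_j}|^2,$$
where $\bar v_c$ is the mean of cluster $c$. Write OPT for the minimum. Lloyd, Mohseni and Rebentrost [1] observed that a quantum computer can return the labels in superposition,
$$|\chi\rangle=\frac1{\sqrt M}\sum_j|c_j\rangle|j\rangle ,$$
and estimated a time $O(\delta^{-1}k\log kMN)$ for preparing this state to accuracy $\delta$. Their estimate relies on an adiabatic gap and on rapid convergence of Lloyd's iteration. It comes with no bound on the cost.

Tang later showed that classical sampling also removes the polynomial dependence on $M$ and $N$ from their distance subroutine [2]. For the dependence on $k$, minimum finding selects the nearest of $k$ *given* clusters in about $\sqrt k$ steps [3], but finding the clusters has been more expensive. Quantum versions of one Lloyd iteration are superlinear in $k$ [4-6]. Quantum $k$-means++ gives an $O(\log k)$ approximation in time $\tilde O(\zeta^2k^2)$, for aspect ratio $\zeta$, and the associated approximation scheme is exponential in $k$ [7]. Quantum coresets take time growing as $\sqrt{Mk}$ [8]. Classical uniform sampling gives a constant factor plus an additive error [9]. The algorithms of [4-9] all write down at least $k$ points, so none runs in time below $k$.

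This paper shows that the clusters can be found, and used, without writing them down. Throughout, $\tilde O$ hides powers of $\log(kMN/\epsilon\delta)$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $|v_j|\le1$ for all $j$, and let $0<\epsilon,\delta<1$. A quantum set-up stage takes time $\tilde O(\sqrt k/\epsilon)$ and outputs a classical key of $\tilde O(1)$ bits. With probability at least $9/10$:*

*(i) the key and the data determine a labeling $c$ with at most $k$ distinct values and $\mathrm{cost}(c)\le C\cdot\mathrm{OPT}+\epsilon$;*

*(ii) given the key, the map $|0\rangle|j\rangle\mapsto|c_j\rangle|j\rangle$ can be applied, and hence $|\chi\rangle$ prepared, to accuracy $\delta$ in time $\tilde O(\sqrt{k/\epsilon})$.*

*Both stages use $\tilde O(1)$ qubits outside the memory that holds the data.*

**Theorem 2.** *For every $\alpha\ge1$ there is $\beta>0$ such that the following holds for $k\ge1/\beta$, $\epsilon\le\beta$ and suitable $M=N=O(k/\epsilon)$. Suppose a set-up makes $T_0$ queries and outputs a classical key of any length. Suppose that, with probability $2/3$, the key and the data determine a labeling with at most $k$ values and cost at most $\alpha\,\mathrm{OPT}+\epsilon$, for which a $T$-query procedure given the key performs one of the following tasks.*

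*(a) For each $j$ it returns $c_j$ with probability $15/16$. Then $T_0\ge\beta k/\sqrt\epsilon$ or $T\ge\beta\sqrt{k/\epsilon}$.*

*(b) It samples $(j,c_j)$, with $j$ uniform, to total variation distance $\beta$, for instance by measuring an approximation to $|\chi\rangle$. Then $T_0\ge\beta k$ or $T\ge\beta\sqrt k$.*

*For classical algorithms, $T_0+T\ge\beta k/\epsilon$ in case (a), and $T_0+T\ge\beta k$ in case (b).*

The algorithm is a local computation algorithm in the sense of [10], like the clustering oracles known for graphs [11]. It borrows several ideas from facility location:

- the radii of Mettu and Plaxton [12], estimated by sampling as in [13];
- independent sets among points of comparable radius [14,16];
- random opening of centers at a rate set by the radius [15];
- the combination of solutions at two prices, due to Jain and Vazirani [17].

The closest classical work is on parallel clustering [15,16,18], where the algorithms read the whole data set. The new point is that a label, in a solution with at most $k$ clusters, can be made to depend on only polylogarithmically many neighborhood searches. None of these searches is nested inside another. The lower bounds use the hybrid and adversary methods [19,20].

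*Data access and subroutines:*

As in [1], the entries of the vectors and their sub-norms $\sum_{i\le\ell}v_{j,i}^2$ are stored in a quantum random access memory, in words of polylogarithmic length. Time counts gates and memory queries. A *data point* is an index $j$ together with its vector. Write $d$ for Euclidean distance, $B(y,\rho)$ for a closed ball, and $\mu$ for the uniform distribution on data points.

Four known results are used.

**Search** [21]. The first $\ell$ marked items among $n$, or all of them if there are fewer, can be found with $\tilde O(\ell\sqrt n)$ evaluations of the marking predicate.

**Counting** [22]. With $O(T)$ evaluations, the number $X$ of marked items among $n$ can be estimated to within $2\pi\sqrt{Xn}/T+\pi^2n/T^2$, with probability $8/\pi^2$. For $0<h\le k$, take $T=\lceil100\sqrt{n(k+1)}/h\rceil$ and compare the estimate with $k+1-h/2$. This *gap test* announces a true statement among "$X\le k$" and "$X>k+1-h$".

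**Limited independence** [23]. Let $w\ge4$ be even, and let $X$ be a sum of $w$-wise independent variables in $[0,1]$, with mean $\bar X$. Then
$$\Pr[|X-\bar X|\ge t]\le8\big((w\bar X+w^2)/t^2\big)^{w/2}.$$

**Independent sets** [24, Theorem 1.1]. In an $n$-vertex graph of degree at most $\Delta$, a shared random string of length $\mathrm{poly}(\Delta\log n)$ defines a maximal independent set. With probability $1-1/\mathrm{poly}(n)$, membership of every vertex can be decided with $\mathrm{poly}(\Delta\log n)$ adjacency queries. Padding with isolated vertices makes the failure probability negligible. The theorem in [24] is stated for queries. Its algorithm runs an explicit message-passing rule and a greedy pass on the queried vertices, so its time is also $\mathrm{poly}(\Delta\log n)$. This observation is needed only for our gate and qubit counts.

Repetition makes the error of each search and gap test inverse polynomial, at logarithmic cost. A search has a unique correct answer, so it can be run, copied and uncomputed.

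The key contains short seeds for $w$-wise independent sequences, given by random polynomials, with $w=\Theta(\log(2kM/\epsilon))$. Let $L$ be the least power of two that is at least $512w$. Only $\mathrm{poly}(kM/\epsilon)$ counts are formed from these sequences. Apply the tail bound with $t=\frac18\max(\bar X,L)$ and take a union bound. With probability $0.99$, every such count satisfies
$$|X-\bar X|\le\tfrac14\max(\bar X,L).\tag1$$
The spare factor of two absorbs the rounding involved in sampling with finitely many bits. In particular, $X<2L$ when $\bar X\le L$, and $X\ge2L$ when $\bar X\ge4L$. Assume (1) from now on.

*Consistent distance tests:*

A swap test gives different answers on different runs, which would entangle the labels with the work space. We replace it with a test whose answer is fixed by the key.

For data points $y,y'$, taken in order of index, toss the following coin. Choose coordinate $i$ with probability $(y_i^2+y_i'^2)/2$, by binary search on the sub-norms. Output 0 with the leftover probability. If $i$ is chosen, output 1 with probability $(y_i-y_i')^2/\big(2(y_i^2+y_i'^2)\big)$. This form of length-squared sampling [2] outputs 1 with probability $d(y,y')^2/4$.

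Radii $\rho$ will be powers of two between $\sqrt{\epsilon/4k}$ and $2^{12}$. For $\rho\le2$, take $16L/\rho^2$ tosses determined by a seeded sequence, and put $y'\in\Gamma(y,\rho)$ if fewer than $2L$ of them give 1. For $\rho\ge4$, let $\Gamma(y,\rho)$ contain all data points. The relation is symmetric, and by (1), among data points,
$$B(y,\rho/2)\subseteq\Gamma(y,\rho)\subseteq B(y,\rho).\tag2$$
Search decides membership in time $\tilde O(1/\rho)$.

*Centers at a fixed price:*

Take two further independently seeded sequences $x_1,x_2,\ldots$ and $z_1,z_2,\ldots$ of uniform data points. Equation (1) is assumed for the number of terms in $\Gamma(y,\rho)$, for every $y$, every $\rho$ and every prefix used below.

A *price* is a number $\lambda\in\{1,\frac14,\frac1{16},\ldots\}$ with $\lambda\ge\epsilon/4k$. For $\rho\ge\sqrt\lambda$, put
$$n(\rho)=L\rho^2/\lambda,\qquad \mathcal L(y,\rho)=\{t\le n(\rho):x_t\in\Gamma(y,\rho)\}.$$
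Define $\mathcal L'(y,\rho)$ in the same way from the $z$ sequence. Set
$$a=128,\qquad A=1024,\qquad\Delta=64A^2L^3.$$

A *probe* finds the first $2\Delta$ elements of one such list. It takes time
$$\tilde O\big(\sqrt{n(\rho)}/\rho\big)=\tilde O(\lambda^{-1/2}).\tag3$$
Small radii need more precise distance tests but fewer samples, and the two effects cancel. Call a function *local* if it is computed by $\tilde O(1)$ probes and $\tilde O(1)$ other operations. Local functions therefore also take time $\tilde O(\lambda^{-1/2})$.

For any $y$ in the unit ball, define
$$r(y)=\min\{\rho>0:\rho^2\mu(B(y,\rho))\ge\lambda\},$$
where the minimum is over real $\rho$. Then $\sqrt\lambda\le r\le2$. Inclusion of balls shows that $r$ is 1-Lipschitz and that $r_\lambda\le r_{4\lambda}\le2r_\lambda$.

For a data point $y$, let $R(y)$ be the least power of two $\rho\ge\sqrt\lambda$ with $|\mathcal L(y,\rho)|\ge2L$. This function is local. By (1) and (2), the condition fails for $\rho<r(y)$ and holds for $\rho\ge2r(y)$, so
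$$r(y)\le R(y)<4r(y).\tag4$$

Write $R_s=R(x_s)$ and $\mathcal L_s=\mathcal L(x_s,AR_s)$.

- An index $s$ is a *candidate* if $s\le n(R_s)$.
- A candidate is *sparse* if $|\mathcal L_s|<\Delta$.
- A sparse candidate is *eligible* if $\mathcal L_s$ contains no candidate $t$ with $R_t<R_s$.

Join distinct eligible indices $s,t$ when $R_s=R_t$ and $t\in\mathcal L_s$. This graph is undirected and has degree less than $\Delta$. Let $I$ be the maximal independent set given by [24], whose random string is part of the key. The *cell* of $s\in I$ is $V_s=\Gamma(x_s,aR_s)$. Let $U$ be the set of data points in no cell.

Regions without sparse candidates are served by a thin random sample. Call $i$ *early* if $i\le R(z_i)^2/(L\lambda)$, and let $E$ be the set of early $i$ with $z_i\in U$. The set $S_\lambda$ of *centers* is the disjoint union of $I$ and $E$. The centers are located at the corresponding points $x_s$ and $z_i$.

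**Lemma 1.** *(i) From a data point $y$ one can locally find a candidate $t$ with $d(y,x_t)\le2R(y)$ and $R_t\le4R(y)$.*

*(ii) The balls $B(x_s,aR_s)$, $s\in I$, are disjoint. If $y\in V_s$, then $R_s\le4R(y)$.*

*(iii) Membership in $S_\lambda$ is local, and so is finding the cell, if any, that contains a given data point.*

*(iv) A local map $\pi_\lambda$ sends each data point $y$ to a center at distance $O(r(y))$.*

The proof is in the supplementary material.

*Unsupervised cluster assignment:*

At price 1 we have $1\le R\le4$. There are then no early indices, and Lemma 1(ii) gives $|S_1|\le1$.

The set-up lowers the price step by step. Knowing that $|S_\Lambda|\le k$, it puts $\lambda=\Lambda/4$ and $h=\epsilon/\lambda$. If $h\ge k$, it stops. Otherwise it applies the gap test to $|S_\lambda|$, and continues only if the answer is "at most $k$". On stopping,
$$|S_\Lambda|\le k,\qquad |S_\lambda|\ge k-h,\qquad\Lambda=4\lambda,\qquad\lambda\ge\epsilon/4k.\tag5$$

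Call the members of $S_\Lambda$ *coarse centers*. Symbols without a price now refer to $\lambda$. A coarse center located in $U$ is a *stray*. Given a threshold $\tau$, call $s\in I$ *open* if $s\le\tau$ or $V_s$ contains a coarse center, and *closed* otherwise. A data point $y$ is labeled as follows.

1. If $y$ lies in the cell of an open $s$, its label is $s$.
2. Otherwise compute $\pi_\Lambda(y)$. If this center lies in a cell $V_s$, the label is $s$, which is necessarily open. If it is a stray, the label is that stray.

Let $K(\tau)$ be the number of open indices plus the number of strays. Each coarse center accounts for at most one of these, so $K(0)\le k$. Also $0\le K(\tau+1)-K(\tau)\le1$.

If $h\ge k$, take $\tau=0$. Otherwise run a binary search over $0\le\tau\le n(4)$ with the gap test. It finds $\tau$ with $K(\tau)\le k$ such that either $\tau=n(4)$ or $K(\tau+1)>k+1-h$. Every candidate is at most $n(4)$, so in all cases
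$$K(\tau)\le k,\quad\text{and either no index is closed or }K(\tau)\ge k-h.\tag6$$
The key consists of the seeds, $\lambda$ and $\tau$.

**Lemma 2.** *Openness is local. Outside an event of probability $0.01$ over the seeds, every choice of $\lambda,\tau$ satisfying (5) and (6) gives a labeling of cost $O(\mathrm{OPT}+\epsilon)$.*

This is also proved in the supplementary material. Theorem 1 now follows by rescaling $\epsilon$ by a constant. There are at most $k$ labels by (6). The labeling is local, so by (3) and (5) it can be computed, and its work space erased, in time $\tilde O(\sqrt{k/\epsilon})$.

The set-up makes $\tilde O(1)$ gap tests. Each counts a locally decidable subset of $O(L/\lambda)$ indices, and so takes time
$$\tilde O\left(\frac{\sqrt{k/\lambda}}{\epsilon/\lambda}\cdot\frac1{\sqrt\lambda}\right)=\tilde O\left(\frac{\sqrt k}{\epsilon}\right).$$
Only lists of polylogarithmic length are stored. The failure probabilities of (1), the independent sets, Lemma 2 and the gap tests sum to less than $1/10$.

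*Extension to consecutive labels:*

The labels above are names from a list of length $\tilde O(k/\epsilon)$. They can be changed to numbers in $\{1,\ldots,k\}$ without changing the dependence on $k$.

Put $g=\lceil\epsilon^2k\rceil$ and $b=\lfloor k/g\rfloor$. Cut the list of names into $\tilde O(\epsilon^{-3})$ blocks of length $g$. Rotate each block independently at random, and order the blocks at random. The open indices and strays that land at the same position within their blocks form a bucket. Give the first $b$ members of each bucket the number determined by their position and rank. Give any remaining members the number 1.

If $g=1$, no bucket overflows. Otherwise $b\ge1/(4\epsilon^2)$. For a fixed name, the number $Y$ of other members in its bucket has mean and variance at most $b+1$. That name overflows with probability
$$\mathbb E\,\frac{(Y+1-b)_+}{Y+1}\le\frac{2+\sqrt{b+1}}b=O(\epsilon).$$
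Measured from the old cluster means, each displaced point pays at most 4. The expected increase in cost is therefore $O(\epsilon)$.

Listing a bucket takes one local test per block. By Markov's inequality and rescaling, Theorem 1 holds for labels in $\{1,\ldots,k\}$ with success probability $4/5$, key length and space $\tilde O(\epsilon^{-3})$, and labeling time $\tilde O(\sqrt k\,\epsilon^{-7/2})$.

*Discussion:*

For fixed small $\epsilon$ and $\delta$, Theorems 1 and 2 show that preparing a constant-factor clustering state has complexity $\tilde\Theta(\sqrt k)$. Replacing quantum search and counting by exhaustive search and sampling gives a classical algorithm with set-up time $\tilde O(k/\epsilon^2)$ and labeling time $\tilde O(k/\epsilon)$. The speed-up in $k$ is therefore exactly quadratic.

The hard inputs consist of point-like, well-separated clusters and a small fraction of outliers. Even there, the time $O(\log kMN)$ suggested in [1] for well-separated data is incompatible with a constant-factor guarantee.

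The additive error cannot be dropped. Take $k=2$, with half the points at $0$ and half at $\eta e_1$, for very small $\eta$. A purely multiplicative guarantee forces the two halves apart. If one point is moved to $e_2$, it forces them together. Comparing two labels would then solve unstructured search, which takes $\Omega(\sqrt M)$ queries [19].

The constant $C$ and the powers of the logarithms are large and have not been optimized. The labeling need not be a fixed point of Lloyd's iteration. The distance test uses stored entries and sub-norms, so vectors available only as outputs of quantum circuits are not covered. Theorem 2(a) makes the labeling time optimal in both $k$ and $\epsilon$ unless the set-up takes $\Omega(k/\sqrt\epsilon)$ queries. The best dependence of the set-up itself on $\epsilon$ remains open.

*References:*

[1] S. Lloyd, M. Mohseni, P. Rebentrost, arXiv:1307.0411.

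[2] E. Tang, *Phys. Rev. Lett.* **127**, 060503 (2021); arXiv:1811.00414.

[3] N. Wiebe, A. Kapoor, K. Svore, arXiv:1401.2142.

[4] I. Kerenidis, J. Landman, A. Luongo, A. Prakash, NeurIPS 2019; arXiv:1812.03584.

[5] A. Cornelissen, J.F. Doriguello, A. Luongo, E. Tang, arXiv:2308.09701.

[6] T. Chen et al., arXiv:2504.20982.

[7] R. Jaiswal, P. Shah, arXiv:2405.13351.

[8] Y. Xue, X. Chen, T. Li, S.H.-C. Jiang, arXiv:2306.02826.

[9] A. Czumaj, C. Sohler, *Random Struct. Alg.* **30**, 226 (2007).

[10] R. Rubinfeld, G. Tamir, S. Vardi, N. Xie, arXiv:1104.1377.

[11] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler, 'Spectral clustering oracles in sublinear time,' SODA 2021.

[12] R.R. Mettu, C.G. Plaxton, *SIAM J. Comput.* **32**, 816 (2003).

[13] M. Bădoiu, A. Czumaj, P. Indyk, C. Sohler, 'Facility location in sublinear time,' ICALP 2005.

[14] A. Berns, J. Hegeman, S.V. Pemmaraju, arXiv:1308.2473.

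[15] A. Czumaj, G. Gao, S.H.-C. Jiang, R. Krauthgamer, P. Veselý, arXiv:2307.07848.

[16] V. Cohen-Addad, F. Kuhn, Z. Parsaeian, arXiv:2507.14089.

[17] K. Jain, V.V. Vazirani, *J. ACM* **48**, 274 (2001).

[18] A. Czumaj, S.H.-C. Jiang, Y. Jin, J. Lou, W. Wang, arXiv:2604.00954.

[19] C.H. Bennett, E. Bernstein, G. Brassard, U. Vazirani, *SIAM J. Comput.* **26**, 1510 (1997).

[20] A. Ambainis, *J. Comput. Syst. Sci.* **64**, 750 (2002).

[21] C. Dürr, P. Høyer, arXiv:quant-ph/9607014.

[22] G. Brassard, P. Høyer, M. Mosca, A. Tapp, arXiv:quant-ph/0005055.

[23] M. Bellare, J. Rompel, 'Randomness-efficient oblivious sampling,' FOCS 1994.

[24] M. Ghaffari, 'Local computation of maximal independent set,' FOCS 2022; arXiv:2210.01104.

*Supplementary material:*

**Proof of Lemma 1.** All values of $R$ are powers of two, so a strict inequality between them gains a factor of two.

(i) Take the first $t\in\mathcal L(y,R(y))$. If $R_t\ge R(y)$, then $t$ is a candidate, and we stop. Otherwise $R_t\le R(y)/2$, and we repeat from $x_t$. There are $O(\log(2/\lambda))$ steps, of total length at most $2R(y)$.

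If the last step starts at $y'$, then (4) and the Lipschitz property give
$$R_t<4\big(r(y')+R(y')\big)\le8R(y').$$
Hence $R_t\le4R(y')\le4R(y)$.

(ii) Let $s\ne t$ be in $I$, with $R_t\le R_s$. If $t\in\mathcal L_s$, then either $s$ is ineligible or $s$ and $t$ are adjacent. So $t\notin\mathcal L_s$. Since $t\le n(R_t)\le n(AR_s)$, equation (2) gives $d(x_s,x_t)>AR_s/2=4aR_s$. The balls are therefore disjoint.

Now suppose $y\in V_s$ and $R_s>4R(y)$. The candidate $t$ found from $y$ in (i) has $R_t<R_s$ and $d(x_t,x_s)\le(a+1)R_s\le AR_s/2$. Thus $t\in\mathcal L_s$, contradicting the eligibility of $s$.

(iii) Candidacy, sparseness, eligibility and the neighbors of a vertex are determined by $O(\Delta^2)$ probes and evaluations of $R$. By [24], membership in $I$ is local.

Suppose $y\in V_s$, and put $\rho=R_s$. By symmetry, $s\in\mathcal L(y,a\rho)$. Since $2a\le A/2$, this list is contained in $\mathcal L_s$, so one probe returns all of it. To find the cell of $y$, it therefore suffices to probe $\mathcal L(y,a\rho)$ for every possible $\rho$ and test each index returned. Membership in $U$, and hence in $E$, is then local too.

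(iv) Move from $y$ to a candidate by (i). At a candidate $s$ there are three cases.

If $s$ is eligible, stop at $s$ if it is in $I$, and otherwise at its first neighbor in $I$. The distance moved is at most $AR_s$.

If $s$ is sparse but ineligible, move to the first candidate in $\mathcal L_s$ with smaller $R$. The distance moved is again at most $AR_s$.

If $s$ is not sparse, then (1) gives $n(AR_s)\,\mu(\Gamma(x_s,AR_s))\ge\Delta/2$, that is,
$$\mu(\Gamma(x_s,AR_s))\ge32L^2\lambda/R_s^2.$$
Among the first $R_s^2/(16L\lambda)$ terms of the $z$ sequence, the expected number in this set is at least $2L$. By (1), the first element $i$ of $\mathcal L'(x_s,AR_s)$ exists and satisfies $i\le R_s^2/(16L\lambda)$. Proceed as follows.

- If $i$ is not early, then $R(z_i)<R_s/4$, so $R(z_i)\le R_s/8$. Apply (i) at $z_i$. This reaches a candidate within $(A+1)R_s$ of $x_s$ whose radius is at most $R_s/2$.
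- If $i$ is early and $z_i\in U$, stop at $i\in E$.
- If $i$ is early and $z_i\in V_t$, stop at $t\in I$. By (ii) and (4), $d(z_i,x_t)\le4aR(z_i)\le16a(A+1)R_s$.

Every step has length $O(R_s)$, and either stops or at least halves the radius. The walk is thus local and has total length $O(R(y))=O(r(y))$. ∎

**Proof of Lemma 2.** We first check locality, then compare the centers at one price with an optimal solution, and finally combine the two prices.

*Locality.* Suppose a coarse center is located at $y\in V_s$. Then $r(y)\le(a+1)R_s$. Its index, in whichever sequence it belongs to, is at most
$$LR_\Lambda(y)^2/\Lambda\le16Lr(y)^2/\lambda\le n(AR_s),$$
because $4(a+1)\le A$. It therefore appears in $\mathcal L_s$ or in $\mathcal L'(x_s,AR_s)$.

These two lists have the same expected size, and the first has fewer than $\Delta$ elements. By (1), that expected size is at most $4\Delta/3$, and the second list has at most $5\Delta/3$ elements. Two probes and Lemma 1(iii) thus decide whether $s$ is open.

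*One price.* Fix $k$ optimal centers, and assign each data point to a nearest one. For any price $\lambda$, the *core* of an optimal center $o$ is the set of its assigned points with $d(y,o)<r(o)$.

By the definition of $r$, a core has measure at most $\lambda/r(o)^2$. On the core, $r(y)\le2r(o)$. A point assigned to $o$ but outside the core has $r(y)\le r(o)+d(y,o)\le2d(y,o)$. So for any set $W$ of data points meeting at most $p$ cores,
$$\int_Wr^2\,d\mu\le4\,\mathrm{OPT}+4\lambda p.\tag{S1}$$

Call $s\in I$ *near* if an optimal center lies within $2R_s$ of $x_s$, and choose one such center $o(s)$. Otherwise call $s$ *far*. If $s$ is far, the points in $B(x_s,R_s)$ contribute at least $R_s^2\mu(B(x_s,R_s))\ge\lambda$ to OPT. These balls are disjoint, so at most $\mathrm{OPT}/\lambda$ indices are far.

The centers $o(s)$ are distinct by Lemma 1(ii). Call them *matched*, and let $\nu$ be the number of unmatched optimal centers. Then
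$$|I|\le k-\nu+\mathrm{OPT}/\lambda.\tag{S2}$$
For near $s$ we have $r(o(s))\le3R_s$. The core of $o(s)$ therefore lies in $B(x_s,5R_s)$, and hence in $V_s$. It follows that $U$ meets at most $\nu$ cores.

Let $X_\lambda$ count the indices $i$ with $z_i\in U$ and $i\le16r(z_i)^2/(L\lambda)$. The set $U$ does not depend on the $z$ sequence. Allowing a factor of two for rounding,
$$\mathbb E\,X_\lambda\le\frac{32}{L\lambda}\int_Ur^2\,d\mu .$$
By Markov's inequality, $X_\lambda\le\frac1{8\lambda}\int_Ur^2d\mu$ except with probability $256/L$. There are $O(\log(2k/\epsilon))$ prices. If the constant in $w$ is large enough, this bound holds at all of them with probability $0.99$. Then (S1) gives
$$X_\lambda\le\tfrac12(\nu+\mathrm{OPT}/\lambda).\tag{S3}$$

By (4) and $r_{4\lambda}\le2r_\lambda$, the count $X_\lambda$ includes all of $E_\lambda$, and also every member of $E_{4\lambda}$ located in $U$. Adding (S2) and (S3) gives $|S_\lambda|\le k-\nu/2+3\,\mathrm{OPT}/(2\lambda)$. At a price satisfying (5), therefore,
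$$\lambda\nu\le2\epsilon+3\,\mathrm{OPT}.\tag{S4}$$

*Two prices.* Suppose that $t\in I_\Lambda$ and $s\in I$ are matched, at their respective prices, to the same optimal center. We claim that $t$ is not a stray. We have
$$d(x_t,x_s)\le2R_\Lambda(x_t)+2R_s.$$
If $R_\Lambda(x_t)>R_s$, this places $x_s$ in the cell of $t$ at price $\Lambda$. Lemma 1(ii) then gives $R_\Lambda(x_t)\le4R_\Lambda(x_s)\le16R_s$. The last step uses $R_\Lambda<4r_\Lambda\le8R$, which implies $R_\Lambda\le4R$. In either case, $d(x_t,x_s)\le34R_s\le aR_s/2$. So $x_t\in V_s$, as claimed.

A stray in $I_\Lambda$ is therefore either far or matched to one of the $\nu$ optimal centers left unmatched at price $\lambda$. The strays in $E_\Lambda$ are bounded by (S3). The total number $G$ of strays satisfies
$$G\le\mathrm{OPT}/\Lambda+\nu+X_\lambda\le2\nu+\mathrm{OPT}/\lambda.$$

The number of closed indices is $F=|I|+G-K(\tau)$. By (6), either $F=0$ or $F\le|I|+G-k+h$. Equations (S2) and (S4) now give
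$$\lambda(\nu+F)=O(\mathrm{OPT}+\epsilon).\tag{S5}$$

*The cost.* The mean of a cluster minimizes its sum of squared distances, so we may bound the cost using any reference point for each label. Use $o(s)$ for a near index $s\in I$, and the center's own location for every other label.

A point in the core of $o(s)$, with $s$ open, receives label $s$ and pays what it pays in the optimal solution. Such points contribute at most OPT.

Every data point $y$ is within $O(r(y))$ of its reference point. Under rule 1, the distance is at most $(a+2)R_s\le4(a+2)R(y)$. Under rule 2, the coarse center is at a point $y'$ with $d(y,y')=O(r_\Lambda(y))=O(r(y))$. Then $r(y')=O(r(y))$, and the preceding bound applies at $y'$ if it lies in a cell.

The points not yet charged meet at most $\nu+F$ cores. By (S1) and (S5), they contribute $O(\mathrm{OPT}+\epsilon)$. ∎

**Proof of Theorem 2.** In a good clustering, an outlier usually shares its label with a different vector, while a frequently repeated vector usually does not. We show that a fast algorithm cannot react when an outlier is given hidden duplicates.

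*The inputs.* Put $m=\lceil100\alpha\rceil$ and $q=\lfloor k/(200\alpha)\rfloor$. Take $M=N=\lfloor q/\epsilon\rfloor$ in case (a), and $M=N=4mk$ in case (b). For small $\beta$ we have $q\ge50$, $M\ge4mk$ and $\epsilon M\le q$.

An input is a function $f:\{1,\ldots,M\}\to\{0,\ldots,N\}$, with $v_j=e_{f(j)}$ and $e_0=0$. Call $f(j)$ the *type* of position $j$. Positions of type 0 are *blank*. Every other type that occurs does so either once (a *singleton*) or $m$ times (a *heavy* type). A query at position $j$ may even return the whole of $v_j$.

Draw $f$ uniformly among inputs with $k-2$ heavy types and $q$ singletons. Choose a uniform singleton $j$ and a uniform set $D$ of $m-1$ blanks. Obtain $f^+$ by giving the positions in $D$ the type $f(j)$. Both inputs have $\mathrm{OPT}\le q/M$, as one sees by placing centers at the heavy types and the origin.

Given $(f,j)$, each position is in $D$ with probability at most $2m/M$. Given $f^+$, the position $j$ is uniform among the heavy positions, so each position is in $D$ with probability at most $1/(k-1)$.

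Let $P_D$ project onto queries to $D$. Let $\phi$ be a unit vector independent of $D$ given $(f,j)$, and let $\phi^+$ be a unit vector independent of $(j,D)$ given $f^+$. Then
$$\mathbb E\|P_D\phi\|^2\le\frac{2m}M,\qquad\mathbb E\|P_D\phi^+\|^2\le\frac1{k-1}.\tag{S6}$$
By Cauchy–Schwarz, the expected product of the two norms is at most
$$\gamma=\sqrt{\frac{2m}{M(k-1)}}.$$

*Sharing a label.* Fix any input and any key. In case (a), let $u(i,c)^2$ be the probability that the procedure answers $c$ when asked about $i$. In case (b), let $u(i,c)^2$ be $M$ times the probability that it outputs $(i,c)$. Take $u\ge0$, and define
$$\kappa(j)=\max\min\{u(j,c),u(i,c)\},$$
where the maximum is over labels $c$ and positions $i$ whose type differs from that of $j$.

We claim that, for a successful key, $\kappa\ge3/4$ at nine tenths of the singletons of $f$, and $\kappa\le1/4$ at nine tenths of the heavy positions of $f^+$.

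In each cluster choose a most frequent type, and call the members of other types *minority* positions. The sum of squared distances to the mean of a cluster $Q$ is
$$\frac1{2|Q|}\sum_{i,i'\in Q}|v_i-v_{i'}|^2,$$
which is at least half its number of minority positions. Since $M\cdot\mathrm{cost}\le2\alpha q$, there are at most $4\alpha q$ minority positions.

Call a pair $(i,c)$ *wrong* if $|u(i,c)-1_{c=c_i}|>1/4$. In case (a) there are no wrong pairs. In case (b), the inequality $(\sqrt p-\sqrt{p'})^2\le|p-p'|$ bounds their number by $32\beta M\le q/100$. Call a position *bad* if it is a minority position or occurs in a wrong pair. The number $b$ of minority positions plus wrong pairs is at most $5\alpha q$.

On $f$, consider a singleton that occurs in no wrong pair and has $\kappa<3/4$. Every other member of its cluster must occur in a wrong pair. Such singletons therefore occupy distinct clusters. At least $k-2-b/m$ heavy types have a position that is not bad, and these occupy further distinct clusters. Since there are at most $k$ clusters, the number of singletons with $\kappa<3/4$ is at most
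$$q/100+2+b/m\le q/10.$$

On $f^+$, consider a heavy position $j$ that is not bad and has $\kappa(j)>1/4$, witnessed by $(i,c)$. Then $c=c_j$, and either $(i,c)$ is wrong or $i$ is a minority member of cluster $c$. At most $b$ labels arise in this way. Each has at most $m$ heavy positions that are not bad. So at most $b+mb\le m(k-1)/10$ heavy positions have $\kappa>1/4$. This proves the claim.

Let $\xi$ and $\xi^+$ be the keys produced on $f$ and $f^+$. Each of the events
$$\kappa_{f,\xi}(j)\ge3/4,\qquad\kappa_{f^+,\xi^+}(j)\le1/4\tag{S7}$$
has probability at least $\frac23\cdot\frac9{10}=\frac35$. Under any coupling of the keys, both hold with probability at least $1/5$.

*Comparing the keys.* Suppose that both $T_0$ and $T$ are below the stated bounds. The implied constants from here on depend only on $\alpha$.

Purify the set-up. One query changes the inner product of its states $\psi,\psi^+$ on the two inputs by at most $2\|P_D\psi\|\,\|P_D\psi^+\|$. By (S6), the final states satisfy $\mathbb E\big(1-|\langle\psi|\psi^+\rangle|\big)\le2T_0\gamma$. Their expected trace distance is therefore at most $2\sqrt{T_0\gamma}$. Couple the keys optimally for each $(f,j,D)$. Then
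$$\Pr[\xi\ne\xi^+]\le2\sqrt{T_0\gamma}=O(\sqrt\beta).$$
The key $\xi$ is still independent of $D$ given $(f,j)$, and $\xi^+$ is still independent of $(j,D)$ given $f^+$.

*Comparing the labels.* Choose $(i,c)$ attaining the maximum in $\kappa_{f,\xi}(j)$, as a function of $(f,\xi,j)$. The probability that $i\in D$ is at most $2m/M=O(\beta)$. If $i\notin D$, the types of $i$ and $j$ still differ in $f^+$. If in addition $\xi=\xi^+$, then (S7) requires one of the two quantities
$$Z_\ell=1_{\xi=\xi^+}\big(u_{f,\xi}(\ell,c)-u_{f^+,\xi}(\ell,c)\big)_+,\qquad\ell\in\{i,j\},$$
to be at least $1/2$. It suffices to prove $\mathbb EZ_\ell=O(\beta)$.

In case (a), let $\psi_t$ be the state before query $t$ in the run on $(f,\xi,\ell)$. Replacing the queries one at a time gives $Z_\ell\le2\sum_t\|P_D\psi_t\|$. By (S6),
$$\mathbb EZ_\ell\le2T\sqrt{2m/M}=O(\beta).$$

In case (b), the relevant amplitudes have size $M^{-1/2}$, and both halves of (S6) are needed. Let $\psi,\psi^+$ be the purified final states on $(f,\xi)$ and $(f^+,\xi^+)$. Let $\phi$ be the normalized projection of $\psi$ onto the outcome $(\ell,c)$. If that projection vanishes, $Z_\ell=0$. Otherwise $Z_\ell\le\sqrt M\,|\langle\phi|\psi-\psi^+\rangle|$.

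Let $W_t$ be the part of the circuit after query $t$, run on $(f,\xi)$. Let $\psi_t^+$ be the state before query $t$ on $(f^+,\xi^+)$. When the keys agree,
$$\psi-\psi^+=\sum_tW_tP_D(O_f-O_{f^+})P_D\psi_t^+,$$
where $O_f$ is the query operator. Consequently
$$Z_\ell\le2\sqrt M\sum_t\|P_DW_t^\dagger\phi\|\,\|P_D\psi_t^+\|.$$
The vector $W_t^\dagger\phi$ depends only on $(f,\xi,j)$, and $\psi_t^+$ depends only on $(f^+,\xi^+)$. Thus (S6) gives
$$\mathbb EZ_\ell\le2T\gamma\sqrt M=2T\sqrt{2m/(k-1)}=O(\beta).$$

In both cases, the two events in (S7) hold together with probability $O(\sqrt\beta)$. For small $\beta$, this contradicts the lower bound of $1/5$.

*Classical algorithms.* Run the algorithm on $f$ and $f^+$ with the same coins. The runs agree unless the run on $f$ queries $D$, so $\Pr[\xi\ne\xi^+]\le2mT_0/M$.

Now fix $(f,\xi,j)$. Among the runs on $f$ that produce the outcome counted by $u_{f,\xi}(\ell,c)^2$, the expected fraction that query $D$ is at most $2mT/M$. For $u(\ell,c)$ to fall from at least $3/4$ to at most $1/4$, this fraction must be at least $8/9$. By Markov's inequality, both events in (S7) hold with probability $O(m(T_0+T+1)/M)$. Hence $T_0+T=\Omega(M/m)$, which gives both classical bounds. ∎
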